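\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{On the convergence of fictitious play to the minimax regret value: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guggenberger and Huang (2025) compute treatment rules by fictitious play. Their
main result is that maximal regret tends to the minimax regret value of the
discretized model whenever the updating weights vanish and are not summable. We
give a one-page, self-contained proof. It selects one iteration and counts the
actions that appear when play is read backwards from there. Neither an
induction over subgames nor a passage to continuous time is required.

The argument also yields an explicit error bound for the weights used in practice.
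\end{abstract}

\section{Introduction}

Suppose a policymaker must assign one of $T$ treatments on the basis of a finite
sample, and judges a treatment rule by its largest regret over the possible data
generating processes, as in Manski (2004). Optimal rules are rarely available in
closed form. Guggenberger and Huang (2025, GH from now on) therefore restrict
nature to a finite grid and run fictitious play in the resulting zero-sum game.
Nature and the policymaker alternate in computing best responses, and in
iteration $n$ each mixes the latest response into the current strategy with
weight $\alpha_n$. The method is justified by Proposition 1 in GH: if
$\alpha_n>0$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$, then the maximal
regret of the $n$-th rule tends to the minimax regret value on the grid. GH
obtain this by citing Robinson (1951) for $\alpha_n=1/n$ and Leslie and Collins
(2006) for other weights.\smallskip

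The aim of this note is to prove that result directly, for all such weights and
all ways of breaking ties. The idea is as follows. Stand at a suitably chosen
iteration and look back over a stretch of play with total weight $h$. Let $e$ be
the largest amount by which an action used in the stretch now falls short of a
best response. Two short calculations give
\begin{equation}
\lambda h\leq e\leq h, \label{idea}
\end{equation}
where $\lambda$ is a small number fixed in advance. Hence adding one iteration to
the stretch multiplies $e$ by at most $1/\lambda$, up to the weight of that
iteration. But $e$ starts at zero and moves only when a new action appears, and
there are finitely many actions. So if single iterations have small weight, $e$
stays small however far back one looks. This bounds the error of the
algorithm.\smallskip

The earlier proofs for finite games that we know follow one of two routes.
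Robinson (1951) treats the equal weights of Brown (1951). She enlarges the class
of processes so that it is closed under deleting an action, and inducts on the
size of the game. The induction step cuts play into blocks and argues separately
for blocks in which every action is a best response at some time and blocks in
which one is not. Shapiro (1958) obtains from that method the rate
$n^{-1/(f+g-2)}$ for games with $f$ and $g$ actions.

The second route covers general weights and goes through continuous time. One
shows, by differentiating almost everywhere, that the duality gap decays along
solutions of the best response differential inclusion, see Harris (1998) and
Hofbauer and Sorin (2006). One then interpolates the iterates and transfers the
conclusion by an approximation theorem for differential inclusions, see
Bena\"{\i}m, Hofbauer, and Sorin (2005), Hofbauer and Sorin (2006), and Leslie
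and Collins (2006). The recent convergence proofs for monotone variational
inequalities in Hough (2026) and Harks (2026, Lemma 2) are also of this type.
This route reaches settings, such as continuous action sets, that are not needed
for the result in GH and are not treated here.

The proof below is closest to Robinson's, and its two basic estimates have
counterparts in hers; the Comments after Lemma \ref{key} give details. What
appears to be new is the choice of a single iteration at which they combine to
(\ref{idea}). The induction, the blocks, and the case distinction are then
replaced by a count, and unequal weights cause no extra work. No compactness
argument is used, nor is the minimax theorem.\smallskip

Section \ref{model} describes the model and the algorithm and states the results.
Section \ref{conclusion} concludes. All proofs are in the Appendix.

\section{The model, the algorithm, and its convergence\label{model}}

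\subsection{The discretized model}

Potential outcomes are binary. Nature picks their mean vector $\mu$ from a finite
set $M_\varepsilon\subset[0,1]^T$ with $g$ elements. The policymaker mixes over a
finite set $D$ of $f$ treatment rules, for instance the nonrandomized ones. If
$u(d,\mu)\in[0,1]$ is the expected outcome under the rule $d\in D$, its regret is
\begin{equation}
R(d,\mu)=\max_{d'\in D}u(d',\mu)-u(d,\mu)\in[0,1].
\end{equation}
All we use about $R$ is that it is an $f\times g$ matrix with entries in $[0,1]$.

Identify actions with unit vectors and mixed strategies with probability vectors.
The regret of a mixture is the mixture of the regrets, so we extend $R$
bilinearly to all $x\in\mathbb{R}^f$ and $y\in\mathbb{R}^g$. Put
\begin{equation}
U(x)=\max_{\mu\in M_\varepsilon}R(x,\mu)\quad\text{and}\quad
L(y)=\min_{d\in D}R(d,y).
\end{equation}
The \emph{minimax regret value} $V$ of the discretized model is the infimum of
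$U(\delta)$ over mixed strategies $\delta$. For any mixed strategies $\delta$ and
$\nu$ we have $L(\nu)\leq R(\delta,\nu)\leq U(\delta)$, and hence
\begin{equation}
L(\nu)\leq V\leq U(\delta). \label{weak}
\end{equation}

\subsection{Algorithm and convergence}

The following is Algorithm 1 in GH, run without its stopping rule. Ties are
broken arbitrarily.

\begin{algorithm}
\label{alg}
\textbf{Initialization:} Take $\delta^1\in D$ and $\nu^0=0$.

\textbf{Iteration:} For $n=1,2,\ldots$

i$)$ choose $\mu_{BR}^n\in M_\varepsilon$ with $R(\delta^n,\mu_{BR}^n)=U(\delta^n)$;

ii$)$ set $\nu^n=(1-\alpha_n)\nu^{n-1}+\alpha_n\mu_{BR}^n$;

iii$)$ choose $\delta_{BR}^n\in D$ with $R(\delta_{BR}^n,\nu^n)=L(\nu^n)$;

iv$)$ set $\delta^{n+1}=(1-\alpha_{n+1})\delta^n+\alpha_{n+1}\delta_{BR}^n$.
\end{algorithm}

We call $\mu_{BR}^n$ and $\delta_{BR}^n$ the \emph{responses} of iteration $n$,
and write
\begin{equation}
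\Gamma_n=U(\delta^n)-L(\nu^n)\quad\text{and}\quad K=f+g-2.
\end{equation}
The next lemma says that the gap $\Gamma_n$ is small once the starting point has
been largely forgotten and no single iteration carries much weight.

\begin{lemma}
\label{key}
Fix $\lambda\in(0,1/2]$ and integers $1\leq m\leq n$. For $m\leq k\leq n$ let
$\beta_k=\prod_{j=k+1}^n(1-\alpha_j)$, so that $\beta_n=1$. If
$\alpha_k\in(0,1]$ and $\alpha_k\beta_k\leq\lambda^K$ for all $m<k\leq n$, then
\begin{equation}
\Gamma_n\leq\beta_m\Gamma_m+6\lambda.
\end{equation}
\end{lemma}

\textbf{Comments.} 1. The number $\alpha_k\beta_k$ is the weight that the $k$-th
update still has in $(\delta^n,\nu^n)$, and $\beta_m$ is the weight left on
$(\delta^m,\nu^m)$.

2. Three ingredients of the proof are known. Multiplying the iterates by
$\beta_k$ turns averages into sums. This is the weighted form of Robinson's
(1951) cumulative payoffs, see also Harks (2026, Section 3.2). Step 1, by which a
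recent best response is still nearly best, is an estimate of Robinson's. The
cancellation in Step 2 is the usual way in which the zero-sum property enters,
both in her proof and in continuous time.\medskip

The main result of GH follows at once.

\begin{proposition}
\label{main}
Let the weights be positive, with $\alpha_n\to0$ and
$\sum_{n=1}^\infty\alpha_n=\infty$. Then along every run of Algorithm \ref{alg},
\begin{equation}
\max_{\mu\in M_\varepsilon}R(\delta^n,\mu)\to V\quad\text{and}\quad
\min_{d\in D}R(d,\nu^n)\to V.
\end{equation}
\end{proposition}

\textbf{Comments.} 1. The first limit is Proposition 1 in GH. Together, the two
limits show that their stopping criterion $U(\delta^n)-L(\nu^{n-1})<\xi$ is met
after finitely many iterations for every $\xi>0$.

2. Because $\nu^0=0$, the vector $\nu^n$ need not have total mass one. The
hypotheses also allow finitely many weights to exceed one. The proof covers both
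possibilities, since Lemma \ref{key} does not require $\delta^m$ or $\nu^m$ to be
a probability vector.

3. GH also use variants in which $D$ consists of symmetric rules and nature's
actions are symmetrized mixtures of grid points. These are instances of Algorithm
\ref{alg} for another finite matrix with entries in $[0,1]$, so the proposition
applies to those games too.\medskip

Lemma \ref{key} also gives an error bound for the family of weights in the
computations of GH, who report results for $(C,\eta)=(0,1)$ and $(5,.7)$.

\begin{proposition}
\label{rate}
Let $K\geq1$ and $\alpha_n=(C+n)^{-\eta}$ with $C\geq0$ and $\eta\in(0,1]$. Then
for every $n\geq1$,
\begin{equation}
0\leq\max_{\mu\in M_\varepsilon}R(\delta^n,\mu)-V\leq\Gamma_n\leq
\alpha_n/\alpha_1+6\alpha_n^{1/K}.
\end{equation}
\end{proposition}

\textbf{Comments.} 1. For $\alpha_n=1/n$ this recovers Shapiro's (1958) rate.
Cloud, Wang, and Kerr (2022, Appendix B.1) also state that rate with a constant
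free of $f$ and $g$, by way of Robinson's induction.

2. This is a worst-case bound. In the applications of GH, $K$ is far too large
for it to be numerically useful, and one should rely on the computed value of
$\Gamma_n$. For fictitious play with simultaneous moves and equal weights, it is
known that no positive exponent works for all finite games, see Daskalakis and
Pan (2014) and Abernethy, Lazarsfeld, and Wibisono (2026).

\section{Conclusion\label{conclusion}}

Convergence of the algorithm in GH rests on two elementary inequalities and the
finiteness of the action sets. The same argument covers equal and unequal weights
and gives an explicit error bound. That bound does not explain the finding in GH
that $\eta=.7$ outperforms $\eta=1$ in their examples. An explanation may have to
use the structure of treatment choice problems.

\section{Appendix}

\textbf{Proof of Lemma \ref{key}.} For $m\leq k\leq n$ put
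\[
x_k=\beta_k\delta^k,\qquad y_k=\beta_k\nu^k,\qquad
G_k=U(x_k)-L(y_k)=\beta_k\Gamma_k.
\]
Since $\beta_k\geq0$, the responses of iteration $k$ are best responses to $x_k$
and $y_k$. For $k>m$ we have $\beta_k-\beta_{k-1}=\alpha_k\beta_k\in[0,\lambda^K]$,
and the updating rules become
\begin{equation}
x_k=x_{k-1}+(\beta_k-\beta_{k-1})\delta_{BR}^{k-1},\qquad
y_k=y_{k-1}+(\beta_k-\beta_{k-1})\mu_{BR}^k. \label{update}
\end{equation}

\emph{Let $r\in\{m,\ldots,n\}$ be an index at which $G_k-2\lambda\beta_k$ is
largest.} For $m\leq k\leq r$ put $h_k=\beta_r-\beta_k$. Summing (\ref{update})
gives
\begin{equation}
x_r=x_k+h_k\bar\delta_k,\qquad y_r=y_k+h_k\bar\nu_k, \label{stretch}
\end{equation}
where $\bar\delta_k$ and $\bar\nu_k$ are mixed strategies supported on responses
of iterations $k,\ldots,r$. (If $h_k=0$, any such strategies will do.) Define the
\emph{shortfall} of $\mu\in M_\varepsilon$ as $U(x_r)-R(x_r,\mu)$, and that of
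$d\in D$ as $R(d,y_r)-L(y_r)$. Let $e_k\geq0$ be the largest shortfall among the
responses of iterations $k,\ldots,r$.\smallskip

\textbf{Step 1: $e_k\leq h_k$.} By (\ref{stretch}), and because regret lies in
$[0,1]$,
\begin{align*}
U(x_r)&\leq U(x_k)+h_k=R(x_k,\mu_{BR}^k)+h_k\leq R(x_r,\mu_{BR}^k)+h_k,\\
R(\delta_{BR}^k,y_r)&\leq R(\delta_{BR}^k,y_k)+h_k=L(y_k)+h_k\leq L(y_r)+h_k.
\end{align*}
So the responses of iteration $k$ have shortfall at most $h_k$. The claim follows
because $h_k$ is nonincreasing in $k$.\smallskip

\textbf{Step 2: $\lambda h_k\leq e_k$.} Every action in the support of
$\bar\delta_k$ or $\bar\nu_k$ has shortfall at most $e_k$. Therefore
\begin{equation}
G_r-2e_k\leq R(x_r,\bar\nu_k)-R(\bar\delta_k,y_r)
=R(x_k,\bar\nu_k)-R(\bar\delta_k,y_k)\leq G_k, \label{cancel}
\end{equation}
where the equality holds by (\ref{stretch}), as the two terms
$h_kR(\bar\delta_k,\bar\nu_k)$ cancel. By the choice of $r$ we have
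$G_r-G_k\geq2\lambda h_k$, and the claim follows.\smallskip

\textbf{Step 3: counting.} By Steps 1 and 2, $e_r=0$ and, for $m<k\leq r$,
\begin{equation}
e_{k-1}\leq h_{k-1}\leq h_k+\lambda^K\leq e_k/\lambda+\lambda^K. \label{jump}
\end{equation}
Let $k$ run from $r$ down to $m$. The number $e_k$ can change only when an action
is met for the first time. Two of the $f+g$ actions are met at $k=r$, so there
are at most $K$ changes. By (\ref{jump}), the value is at most $\lambda^K$ after
the first change, at most $\lambda^{K-1}+\lambda^K$ after the second, and so on.
Hence $e_m\leq\sum_{j=1}^K\lambda^j\leq2\lambda$. The choice of $r$ and
(\ref{cancel}) with $k=m$ now give
\[
\Gamma_n=G_n\leq G_r+2\lambda\leq G_m+2e_m+2\lambda\leq\beta_m\Gamma_m+6\lambda.
\qquad\square
\]
\medskip

\textbf{Proof of Proposition \ref{main}.} Given $\lambda\in(0,1/2]$, fix
$m\geq1$ such that $\alpha_k\leq\lambda^K$ for all $k>m$. Then Lemma \ref{key}
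applies for every $n\geq m$. As $n\to\infty$ we have
$\beta_m\leq\exp(-\sum_{j=m+1}^n\alpha_j)\to0$, and so
$\Gamma_n\leq6\lambda+o(1)$. Summing (\ref{update}) shows that $(\delta^n,\nu^n)$
equals $\beta_m(\delta^m,\nu^m)$ plus $1-\beta_m$ times a pair of mixed
strategies. It is thus within $o(1)$ of that pair, and (\ref{weak}) yields
\[
V-o(1)\leq U(\delta^n)\leq L(\nu^n)+6\lambda+o(1)\leq V+6\lambda+o(1).
\]
Since $\lambda$ can be taken arbitrarily small, both $U(\delta^n)$ and $L(\nu^n)$
tend to $V$. $\square$\medskip

\textbf{Proof of Proposition \ref{rate}.} All weights lie in $(0,1]$. So
$\delta^n$ is a mixed strategy, and $\nu^n$ is a mixed strategy times a factor in
$(0,1]$. As regret lies in $[0,1]$, (\ref{weak}) gives
$0\leq L(\nu^n)\leq V\leq U(\delta^n)\leq1$. This proves the first two
inequalities, and also the third if $\lambda:=\alpha_n^{1/K}$ exceeds $1/2$.

Assume $\lambda\leq1/2$. Subadditivity of $z\mapsto z^\eta$ gives
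$1/\alpha_k\leq1/\alpha_{k-1}+1$, that is,
$\alpha_{k-1}(1-\alpha_k)\leq\alpha_k$. Multiplying by $\beta_k$ shows that
$\alpha_k\beta_k$ is nondecreasing in $k$. Hence
$\alpha_k\beta_k\leq\alpha_n=\lambda^K$ for $1\leq k\leq n$, and in particular
$\beta_1\leq\alpha_n/\alpha_1$. Apply Lemma \ref{key} with $m=1$ and use
$\Gamma_1\leq1$. $\square$\bigskip

\noindent{\Large References}

\begin{description}
\item Abernethy, J., J. Lazarsfeld, and A. Wibisono (2026), ``Arbitrarily Slow
Polynomial Convergence of Fictitious Play,'' arXiv:2610.08768.

\item Bena\"{\i}m, M., J. Hofbauer, and S. Sorin (2005), ``Stochastic
Approximations and Differential Inclusions,'' \emph{SIAM Journal on Control and
Optimization}, 44, 328--348.

\item Brown, G.W. (1951), ``Iterative Solution of Games by Fictitious Play,'' in
T.C. Koopmans (Ed.), Activity Analysis of Production and Allocation, New York:
Wiley.

\item Cloud, A., A. Wang, and W. Kerr (2022), ``Anticipatory Fictitious Play,''
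arXiv:2212.09941.

\item Daskalakis, C. and Q. Pan (2014), ``A Counter-Example to Karlin's Strong
Conjecture for Fictitious Play,'' 55th IEEE Symposium on Foundations of Computer
Science.

\item Guggenberger, P. and J. Huang (2025), ``On the numerical approximation of
minimax regret rules via fictitious play,'' arXiv preprint, March 2025.

\item Harks, T. (2026), ``Last-Iterate Convergence of Frank--Wolfe for Nonlinear
Variational Inequalities on Polytopes,'' arXiv:2610.17127.

\item Harris, C. (1998), ``On the Rate of Convergence of Continuous-Time
Fictitious Play,'' \emph{Games and Economic Behavior}, 22, 238--259.

\item Hofbauer, J. and S. Sorin (2006), ``Best response dynamics for continuous
zero-sum games,'' \emph{Discrete and Continuous Dynamical Systems, Series B}, 6,
215--224.

\item Hough, M. (2026), ``Convergence of the Frank-Wolfe Algorithm for Monotone
Variational Inequalities,'' arXiv:2603.12104.

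\item Leslie, D.S. and E.J. Collins (2006), ``Generalised weakened fictitious
play,'' \emph{Games and Economic Behavior}, 56, 285--298.

\item Manski, C. (2004), ``Statistical Treatment Rules for Heterogeneous
Populations,'' \emph{Econometrica}, 72, 1221--1246.

\item Robinson, J. (1951), ``An Iterative Method of Solving a Game,''
\emph{Annals of Mathematics}, 54, 296--301.

\item Shapiro, H.N. (1958), ``Note on a computation method in the theory of
games,'' \emph{Communications on Pure and Applied Mathematics}, 11, 587--593.
\end{description}

\end{document}
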